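# The Complete Pre-order Polytope: Split Rank and Branch-and-Cut Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P^n$ be the polytope of complete pre-orders (weak orders) on $n$ nodes, and let $Q^n$ be its relaxation by the bound, total and triangle inequalities. Although $Q^n$ has $n(n-1)$ variables, we show that $O(n)$ rounds of lift-and-project cuts turn it into $\mathcal P^n$. We also show that $\Omega(n)$ rounds of arbitrary split cuts are necessary, even if one starts from all semi-fence inequalities and the Lasserre relaxation of level $cn$, for a small constant $c>0$. We then study the trade-off between cutting and branching on single arcs. For almost all tournament objectives, if $r\ge2$ rounds of cuts are allowed, the smallest tree certifying the optimum within a fixed relative tolerance has $(n/r)^{(1/2+o(1))n}$ leaves as $n/r\to\infty$. This holds for lift-and-project cuts and for split cuts alike. For exact optimality the constant in the exponent lies between $1/2$ and $1$. The $\Theta(n)$ ranks and the trade-off also hold for the linear ordering polytope.

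**Keywords:** Complete pre-order, linear ordering, split rank, lift-and-project, branch-and-cut, random tournament.

## 1. Introduction and basic notation

Let $V_n=\{1,\dots,n\}$, and let $A_n$ be the set of ordered pairs of distinct nodes. A *complete pre-order* is a total and transitive relation on $V_n$, and $\mathcal P^n\subseteq\mathbb R^{A_n}$ is the convex hull of the incidence vectors of these relations. Its vertices are the integral points of

$$Q^n=\{x\in[0,1]^{A_n}\mid x_{uv}+x_{vu}\ge1,\ \ x_{uv}+x_{vp}-x_{up}\le1\ \text{ for all distinct }u,v,p\}.$$

Gurgel and Wakabayashi [1996] proposed optimizing over $\mathcal P^n$ by adding cutting planes to $Q^n$. They found the pentagon and heptagon facets, on five and seven nodes, and the *semi-$k$-fence* facets

$$x_{s_ki_k}+\sum_{j\ne l}x_{i_js_l}-\sum_{j<k}x_{i_js_j}\le k^2-2k+2, \tag{1}$$

where $k\ge3$ and $s_1,\dots,s_k,i_1,\dots,i_k$ are distinct nodes. Their derivation of the pentagon inequality already takes several successive roundings. We ask how many rounds of cuts the whole polytope needs, and how much branching remains if one stops earlier.

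For a convex set $K\subseteq[0,1]^{A_n}$, the *lift-and-project closure* and the *split closure* are

$$\mathcal L(K)=\bigcap_{a\in A_n}\operatorname{conv}\{x\in K\mid x_a\in\{0,1\}\},\qquad \mathcal S(K)=\bigcap_{\pi}\operatorname{conv}\{x\in K\mid \pi(x)\notin(0,1)\}.$$

Here $\pi$ ranges over the affine functions with integer coefficients and integer constant term. Thus $\mathcal S(K)\subseteq\mathcal L(K)$, and $\mathcal S(K)$ satisfies all Chvátal–Gomory cuts of $K$. The *lift-and-project rank* (*split rank*) of $Q^n$ is the least $r$ with $\mathcal L^r(Q^n)=\mathcal P^n$ (with $\mathcal S^r(Q^n)=\mathcal P^n$).

Both ranks are at most the number of variables, here $n(n-1)$ (Balas, Ceria and Cornuéjols [1993]). Simulating a sorting algorithm lowers this to $O(n\log n)$. Polytopes without integral points whose split rank is linear in the dimension were given by Cornuéjols and Li [2002] and by Dash and Dubey [2024]. We know of no earlier linear lower bound on the split rank of an ordering relaxation. The closest results concern the weaker Chvátal–Gomory cuts (Chvátal, Cook and Hartmann [1989], Singh and Talwar [2010]) and the integrality gap of fence inequalities (Newman and Vempala [2001]). Lower bounds on branch-and-bound trees for other polytopes are given by Dey, Dubey and Molinaro [2023].

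Our lower bounds allow a much stronger starting point than $Q^n$.

**Definition 1.** For $r\ge2$, let $R^n_r$ be the set of points $x\in Q^n$ such that:

(i) $x$ satisfies all semi-$k$-fence inequalities, for all $k$;

(ii) every set of at most $r$ nodes carries a probability distribution on its complete pre-orders, these distributions agree under restriction, and $x_{uv}$ is the probability of the arc $uv$.

Condition (ii) is the node form of the Sherali–Adams hierarchy. It implies every valid inequality on at most $r$ nodes, in particular the pentagon and heptagon inequalities when $r\ge7$.

In Section 2 we prove that the lift-and-project rank of $Q^n$ is $O(n)$. In Section 3 we prove a transfer theorem for split cuts and deduce that the split rank is $\Omega(n)$. In Section 4 we combine the two methods to estimate the size of branch-and-cut trees that branch on single arcs, for random tournaments.

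A *branching tree* is a binary tree in which every inner node chooses an arc $a$ and has the children $x_a=0$ and $x_a=1$. We identify a tree node with the face $F$ of the cube given by the equations on its path. For $w\in\mathbb R^{A_n}$ and $T\subseteq V_n$, we write $w_T(x)=\sum_{u,v\in T}w_{uv}x_{uv}$, and $\operatorname{opt}(T)$ for the maximum of $w_T$ over $\mathcal P^n$. We omit $T$ when $T=V_n$. The symbol $\log$ means $\log_2$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. An upper bound on the rank

Sorting is unnecessary for bounding the rank. After a median has been found, the two remaining halves can be treated in the same rounds. We prove a partition lemma for $b$ parts, since Section 4 needs it. We begin with a simple form of multiple selection (see Kaligosi et al. [2005] for sharper bounds).

**Lemma 2.** Let $b\ge2$. In an unknown linear order on $s$ elements, $s(\log b+\log\log b+C)$ comparisons suffice to choose a set of *pivots* and to find the position of every element relative to every pivot, in such a way that each gap left by the pivots has at most $s/b$ elements.

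**Proof.** Put $h=\lceil\log b\rceil$ and $g=4bh$. If $s\le g$, sort the elements and make them all pivots. Otherwise form at most $2s/g$ groups of at most $g$ elements, and sort each group. This takes at most $s\lceil\log g\rceil$ comparisons. Mark every $h$-th element of each group.

Split the marked elements at their median, and repeat on both sides, for $h+1$ levels in all. Medians can be found in linear time (Blum et al. [1973]), so each level takes $O(s/h)$ comparisons. The medians are the pivots. There are fewer than $4b$ of them, and each gap has at most $s/(2bh)$ marked elements. Merging every group with the list of pivots takes at most $4s$ further comparisons.

If a gap contains $m$ marked elements of a group, it contains fewer than $h(m+1)$ elements of that group. Its size is therefore at most $s/(2b)+2hs/g=s/b$. ∎

**Lemma 3.** Let $T\subseteq V_n$, $|T|=s$ and $b\ge2$. There is a branching tree of depth at most $s(\log b+\log\log b+C)$ with the following property. For each leaf $F$ that meets $Q^n$ there is an ordered partition $(G_1,\dots,G_m)$ of $T$ such that, on $Q^n\cap F$:

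(i) $x_{uv}=1$ and $x_{vu}=0$ whenever $u\in G_i$, $v\in G_j$ and $i<j$;

(ii) all arcs inside a part with more than $s/b$ nodes have value $1$.

**Proof.** We use the following consequence of the triangle inequalities:

$$x_{uv}=1\quad\Longrightarrow\quad x_{vp}\le x_{up}\ \text{ and }\ x_{pu}\le x_{pv}. \tag{2}$$

Take the comparison tree of Lemma 2, omitting comparisons whose outcome is already implied. Replace a comparison of $u$ and $v$ by a branching on $x_{uv}$. Read $x_{uv}=1$ as "$u$ is before $v$", and $x_{uv}=0$ as "$v$ is before $u$". In both cases the arc from the earlier node to the later one has value $1$ in $Q^n$. By (2), the same is true for all pairs ordered by the transitive closure of the answers.

At each leaf, branch further on the backward arcs between consecutive pivots, and between each non-pivot and the pivots bounding its gap. This adds at most $2s$ levels. Let $F$ be a resulting leaf that meets $Q^n$.

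We claim that every arc between a node of $T$ and a pivot is constantly $0$ or constantly $1$ on $Q^n\cap F$. Let $u$ be before $v$, one of them being a pivot. They are joined by a forward path $u=u_0,\dots,u_j=v$ whose backward arcs have all been fixed. If these arcs all have value $1$, then $x_{vu}=1$. If $x_{u_{i+1}u_i}=0$, then (2) gives $x_{vu}\le x_{u_{i+1}u}\le x_{u_{i+1}u_i}=0$. This proves the claim.

Put $x_{pp}=1$. The *type* of $u\in T$ is the list of pairs $(x_{up},x_{pu})$ over all pivots $p$. The parts of our partition are the sets of nodes of equal type.

Suppose that $u$ and $v$ have different types. After possibly exchanging them, some pivot $p$ has $x_{up}=1$ and $x_{vp}=0$, or has $x_{pv}=1$ and $x_{pu}=0$. In both cases (2) gives $x_{vu}=0$, so $x_{uv}=1$. The direction depends only on the two types, and it is transitive by (2). This proves (i).

If a type has $x_{up}=x_{pu}=1$ for some pivot $p$, all arcs inside its part have value $1$. Otherwise the part contains no pivot and no two nodes separated by a pivot, so it lies in one gap. This proves (ii). ∎

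**Theorem 4.** There is an integer $C_1\ge1$ such that every inequality valid for $\mathcal P^n$ and involving at most $s$ nodes is valid for $\mathcal L^{C_1s}(Q^n)$. In particular,

$$\mathcal L^{C_1n}(Q^n)=\mathcal P^n.$$

Moreover, any one valid inequality can be derived from $Q^n$ by a sequence of $2^{O(n)}$ lift-and-project cuts.

**Proof.** For $b=2$ the tree of Lemma 3 has depth at most $Ds$, for an integer constant $D$. Put $C_1=2D$ and fix $w$. We show by induction on $s=|T|$ that $w_T(x)\le\operatorname{opt}(T)$ holds on $\mathcal L^{C_1s}(Q^n)$. The case $s\le1$ is trivial.

Let $K=\mathcal L^{Ds}(Q^n)$, let $F$ be a leaf of the tree for $T$, and let $x\in K\cap F$. Every part $G$ satisfies $w_G(x)\le\operatorname{opt}(G)$. This follows by induction if $|G|\le s/2$, and from Lemma 3(ii) otherwise. Optimal pre-orders of the parts, placed one after another, form a complete pre-order of $T$ that agrees with $x$ between the parts. Hence $w_T(x)\le\operatorname{opt}(T)$.

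Now suppose that, for some convex $K'$, the inequality holds on $K'\cap F_0$ and $K'\cap F_1$, where $F_0,F_1$ are the children of $F$. Since $F$ is a face of the cube,

$$\mathcal L(K')\cap F\subseteq\operatorname{conv}\big((K'\cap F_0)\cup(K'\cap F_1)\big).$$

So each round moves the inequality one level up the tree. After $Ds$ further rounds it holds at the root.

For the last assertion we use the standard conversion of trees into cuts (see Basu et al. [2023]). For every $T$ and every node $F$ of its tree, consider the inequality

$$w_T(x)\le\operatorname{opt}(T)+N\,d_F(x),$$

where $d_F$ is the $\ell_1$-distance to $F$, an affine function on the cube. If $F$ is a leaf and $N$ is large, this follows from $Q^n$ and the inequalities $w_G(x)\le\operatorname{opt}(G)$ for the smaller sets $G$. Indeed, the polytope they define has finitely many vertices, those in $F$ were treated above, and the others have $d_F>0$.

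If $F$ branches on $a$, then on each of $x_a=0$ and $x_a=1$ the inequality coincides with that of a child. So it is a lift-and-project cut. At the root $d_F=0$. In all we use at most $2^n\,2^{Dn+1}$ inequalities. ∎

## 3. A lower bound on the split rank

A split may involve all arcs, with arbitrarily large coefficients. We show that, on suitable noisy points, any split can be answered by fixing a bounded number of random bits. Singh and Talwar [2010] treated sparse and dense vectors separately in order to carry Sherali–Adams gaps over to Chvátal–Gomory cuts. We use the same distinction. The argument below covers splits, and one constant noise rate serves for all rounds.

### 3.1 A transfer theorem

The first lemma disposes of the large semi-fences.

**Lemma 5.** Let $0<\delta\le1$. Suppose that $x\in[0,1]^{A_n}$ has no coordinate in $(1-\delta,1)$ and satisfies all inequalities valid for $\mathcal P^n$ that involve at most $4/\delta+2$ nodes. Then $x$ satisfies all semi-$k$-fence inequalities.

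**Proof.** In (1), put $p_k=x_{s_ki_k}$, $p_j=1-x_{i_js_j}$ for $j<k$, and $q_{jl}=2-x_{i_js_l}-x_{i_ls_j}$. For $J\subseteq\{1,\dots,k\}$ let

$$f(J)=\sum_{j\in J}p_j-\sum_{\{j,l\}\subseteq J}q_{jl}.$$

Then (1) reads $f(\{1,\dots,k\})\le1$. Every inequality $f(J)\le1$ is valid for $\mathcal P^n$. Indeed, in a complete pre-order $p_j=p_l=1$ forces $q_{jl}\ge1$ by transitivity, and $m-\binom m2\le1$ for all integers $m\ge0$.

Suppose that $x$ violates (1), and take an inclusion-minimal $J$ with $f(J)>1$. Then $p_j>\sum_{l\in J\setminus\{j\}}q_{jl}\ge0$ for all $j\in J$. In particular $p_j\ge\delta$ for $j\in J\setminus\{k\}$. Obtain $J'$ by deleting one element of $J$, namely $k$ if $k\in J$. Then

$$1\ge f(J')\ge\tfrac12\sum_{j\in J'}p_j\ge\delta|J'|/2.$$

So the violated inequality $f(J)\le1$ involves at most $4/\delta+2$ nodes, a contradiction. ∎

**Definition 6.** A map $\psi$ from $\{0,1\}^{V_n}$ to the vertices of $\mathcal P^n$ is *pairwise* if $\psi(z)_{uv}$ depends only on $z_u$ and $z_v$. A *$t$-local distribution* of bits $(y_v)_{v\in V_n}$ is a family of distributions on $\{0,1\}^T$, for $|T|\le t$, that agree under restriction.

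Fix a noise rate $\varepsilon\in(0,1]$. A *state* is a triple $(U,\beta,\alpha)$, where $|U|\le t-2$, $\alpha,\beta\in\{0,1\}^U$, and the event $y_U=\beta$ has positive probability. In this state we condition $y$ on that event and define bits $z$ as follows. On $U$ we put $z_U=\alpha$. Each $v\notin U$ is independently *resampled* with probability $\varepsilon$, in which case $z_v$ is a fresh fair bit. Otherwise $z_v=y_v$.

The bits $z$ have a $(t-|U|)$-local distribution, so the point $X(U,\beta,\alpha)=\mathbb E\,\psi(z)$ is defined coordinatewise. We denote by $X_0$ the point with $U=\emptyset$.

**Theorem 7 (Transfer Theorem).** Let $h=\lceil(72/\varepsilon^2)^2\rceil$, $\kappa=2h$ and $r\ge2$. Given a pairwise map and a $2\kappa r$-local distribution, let $K$ be the convex hull of the points $X(U,\beta,\alpha)$ with $|U|\le\kappa r$. Then

(i) $K\subseteq R^n_r$;

(ii) $X_0\in\mathcal S^r(K)$.

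**Proof.** (i) In each of these states, $\psi(z)$ gives consistent distributions of complete pre-orders on all sets of at most $\kappa r$ nodes. Every assignment to at most two bits outside $U$ has probability at least $\delta=\varepsilon^2/4$. Hence no coordinate of the point lies in $(1-\delta,1)$. Since $\kappa r\ge\max\{r,\,4/\delta+2\}$, the assertion follows from Lemma 5 and the convexity of $R^n_r$.

(ii) We prove by induction on $j\le r$ that $\mathcal S^j(K)$ contains the points of all states with $|U|\le\kappa(r-j)$. The case $j=0$ holds by definition.

Let $j\ge1$, let $X=X(U,\beta,\alpha)$ be such a point, and let $\pi$ be an integral affine function. We have $X\in\mathcal S^{j-1}(K)$, so we may assume that $0<\pi(X)<1$. We must write $X$ as a convex combination of points of $\mathcal S^{j-1}(K)$ at which $\pi\notin(0,1)$.

For any $W\subseteq V_n\setminus U$ with $|W|\le\kappa$, reveal $y_W$ and $z_W$. This gives a random state on $U\cup W$. Its point $X'$ lies in $\mathcal S^{j-1}(K)$, and $\mathbb E X'=X$. It remains to choose $W$.

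Let $f$ be the function $\pi(\psi(z))$ with $z_U=\alpha$ substituted. It is a multilinear polynomial of degree at most $2$ with integer coefficients. Call a nonconstant monomial of $f$ *maximal* if it divides no other monomial of $f$.

*Case 1: $f$ has fewer than $h$ maximal monomials.* Then $f$ depends on fewer than $\kappa$ bits, and we take these as $W$. Every value of $\pi(X')$ is an integer, as required.

*Case 2: $f$ has at least $h$ maximal monomials.* Choose $h$ of them, and let $W$ be the set of their variables. We claim that

$$\mathbb E\,|\pi(X')-\pi(X)|\ge2. \tag{3}$$

Condition on $y_W$ and on the set $J\subseteq W$ of resampled nodes. Then $z_J$ is uniform and independent of all other bits. So $g=\pi(X')-\pi(X)$ is a polynomial of degree at most $2$ in $z_J$, obtained from $f-\pi(X)$ by averaging over the other bits.

Let $N_J$ be the number of chosen monomials whose variables all lie in $J$. By maximality, each of them keeps its nonzero integer coefficient in $g$ and is maximal in $g$. It therefore gives a Fourier coefficient of absolute value at least $1/4$. Thus $\|g\|_2\ge\sqrt{N_J}/4$.

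Bonami's inequality states that $\|g\|_4\le3\|g\|_2$ for polynomials of degree at most $2$ on the uniform cube (O'Donnell [2014], Chapter 9). With Hölder's inequality $\|g\|_2^2\le\|g\|_1^{2/3}\|g\|_4^{4/3}$, it yields

$$\|g\|_1\ge\frac{\|g\|_2}{9}\ge\frac{\sqrt{N_J}}{36}\ge\frac{N_J}{36\sqrt h}.$$

Since $\mathbb E N_J\ge\varepsilon^2h$, we obtain (3).

The random variable $\pi(X')-\pi(X)$ has mean zero. By (3), its positive and negative parts both have mean at least $1$. Let $X^+$ and $X^-$ be the conditional means of $X'$ on the event $\pi(X')>\pi(X)$ and on its complement. They lie in the convex set $\mathcal S^{j-1}(K)$, and $X$ lies on the segment between them. Finally, $\pi(X^+)\ge\pi(X)+1>1$ and $\pi(X^-)\le\pi(X)-1<0$. ∎

### 3.2 Split cuts on top of the Lasserre relaxation

Let $\mathrm{Las}^n_r$ be the Lasserre relaxation of $Q^n$ of level $r$. Its points are the vectors $(\tilde{\mathbb E}\,x_a)_{a\in A_n}$, where $\tilde{\mathbb E}$ is a linear functional on the polynomials of degree at most $2r+2$, taken modulo $x_a^2=x_a$, such that

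- $\tilde{\mathbb E}\,1=1$ and $\tilde{\mathbb E}\,f^2\ge0$ whenever $\deg f\le r+1$;
- $\tilde{\mathbb E}\,\sigma f^2\ge0$ whenever $\deg f\le r$ and $\sigma\ge0$ is a defining inequality of $Q^n$.

We use the following theorem of Grigoriev [2001] and Schoenebeck [2008]. There are an integer $\Delta$ and a constant $\gamma>0$ such that, for all large $N$, some system of $\Delta N$ equations $y_u+y_v+y_p\equiv b\pmod 2$ in $N$ bits has two properties:

- no assignment satisfies more than two thirds of the equations;
- some linear functional on the multilinear polynomials of degree at most $\gamma N$ is $1$ on the constant $1$, is nonnegative on squares of polynomials of degree at most $\gamma N/2$, and vanishes on the indicator of the violation of each equation.

**Theorem 8.** There is a constant $c>0$ such that, for all large $n$ and $r=\lfloor cn\rfloor$,

$$\mathcal S^r\big(R^n_r\cap\mathrm{Las}^n_r\big)\ne\mathcal P^n.$$

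Consequently, the split rank and the lift-and-project rank of $Q^n$ are both $\Theta(n)$.

**Proof.** Reserve two nodes $\bot$ and $\top$. Define a pairwise map by $\psi(z)_{uv}=1-z_u(1-z_v)$, where $z_\bot$ is always read as $0$ and $z_\top$ as $1$. Its image consists of the pre-orders with two classes, $\bot$ in the first and $\top$ in the second. These are the vertices of the face $\Phi$ of $\mathcal P^n$ given by

$$x_{\top\bot}=0,\qquad x_{\bot v}=x_{v\top}=1,\qquad x_{\top v}+x_{v\bot}-x_{\top\bot}=1\qquad(v\ne\bot,\top).$$

For $x=\psi(z)$ we have $z_v=x_{\top v}$ and $z_uz_v=x_{uv}+x_{\top u}-1$. So every quadratic polynomial in the remaining $n-2$ bits is an affine function of $\psi(z)$.

Take the system above with $N=\lfloor(n-2)/(\Delta+1)\rfloor$. For each equation $e$, with right-hand side $b\in\{0,1\}$, add a bit $y_e$ defined to be $1$ exactly when $y_u+y_v+y_p-b\ge2$. Assign all these bits to distinct nodes other than $\bot$ and $\top$, and put $y_v=0$ at the other nodes. Let

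$$q(z)=\sum_e\,(z_u+z_v+z_p-b-2z_e)^2.$$

A violated equation contributes at least $1$, so $q\ge\Delta N/3$ on the whole cube.

Put $\varepsilon=1/200$ and $t=2\kappa r$, with $c$ so small that $6t\le\gamma N$. The indicator of an assignment to at most $t$ bits has degree at most $3t$ in the original $N$ bits, and it equals its own square. Hence the functional of the system defines a $t$-local distribution of $y$. Under it each term of $q(y)$ is zero with probability one.

We check that every state with $|U|\le\kappa r$ gives a point of $\mathrm{Las}^n_r$. To evaluate a polynomial in $x$, substitute $x=\psi(z)$, multiply by the indicator of $y_U=\beta$, apply the functional of the system, average over the noise, and divide by the probability of $y_U=\beta$.

Each $\sigma(\psi(z))$ is a nonnegative function of at most three bits, hence the square of such a function. So, for each outcome of the noise, the expressions arising from $f^2$ and $\sigma f^2$ are squares of polynomials of degree at most $3(|U|+2r+3)\le3t$ in the original bits. Their values are therefore nonnegative. By Theorem 7, $X_0\in\mathcal S^r(R^n_r\cap\mathrm{Las}^n_r)$.

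Each term of $q(z)$ is at most $9$, and it vanishes unless one of its four bits is resampled. So the affine function representing $q$ has value at most $36\varepsilon\Delta N<\Delta N/3$ at $X_0$. Thus $X_0\notin\Phi$. Since $X_0$ satisfies the equations of $\Phi$, it follows that $X_0\notin\mathcal P^n$.

The last assertion follows from this and Theorem 4. ∎

## 4. Size of branch-and-cut trees

For a relaxation $K$, an objective $w$ and a tolerance $\lambda\ge0$, let $\tau_\lambda(K,w)$ be the least number of leaves of a branching tree such that

$$w(x)\le(1+\lambda)\operatorname{opt}\quad\text{on }K\cap F\text{ for every leaf }F.$$

Both closures commute with intersection by a face of the cube. So it makes no difference whether $r$ rounds of cuts are applied at the root or separately at the leaves.

A *random tournament* is an objective with $w_{vu}=-w_{uv}$ in which the $w_{uv}$, for $u<v$, are independent fair signs. For such an objective, the value of a complete pre-order is the mean of the values of two linear orders, obtained by breaking its ties in opposite ways. Reversing an order changes the sign of its value. Spencer [1971] proved that $\operatorname{opt}\ge cn^{3/2}$ for every tournament with $n\ge2$.

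Let $M$ be the strictly upper triangular matrix with entries $w_{uv}$, and let $M_T$ be its principal submatrix on $T$. Put $\varphi(s)=\sqrt{s\ln(en/s)}$, an increasing function on $(0,n]$. The case $T=V_n$ of part (ii) below is due to Fernandez de la Vega [1983].

**Lemma 9.** There is a constant $C_0\ge1$ such that, with probability tending to $1$, a random tournament satisfies the following for all nonempty $T\subseteq V_n$:

(i) the spectral norm of $M_T$ is at most $C_0\varphi(|T|)$;

(ii) $\operatorname{opt}(T)\le C|T|\varphi(|T|)$.

In particular, $\operatorname{opt}\le Cn^{3/2}$.

**Proof.** (i) An $s\times s$ matrix with independent centred entries in $[-1,1]$ has norm at most $C(\sqrt s+\xi)$ with probability at least $1-2e^{-\xi^2}$ (Vershynin [2018], Theorem 4.4.5). Take $\xi=\sqrt2\,\varphi(s)$. There are at most $(en/s)^s$ sets of size $s$, so the failure probability is at most $2\sum_{s=1}^n(en/s)^{-s}=o(1)$.

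(ii) Let $k=|T|$, and halve an optimal linear order of $T$ recursively. By (i), the arcs between the two halves of a piece with $s$ nodes contribute at most $C_0s\varphi(s)$. At depth $i+1$, the pieces with at least two nodes have size at most $2^{-i}k$, and their total size is at most $k$. Since $\varphi(2^{-i}k)\le\varphi(k)\sqrt{(1+i)2^{-i}}$, summing over the depths gives (ii). ∎

The next lemma finds large unconstrained blocks in a leaf of any small tree. The volume estimate is that of Kahn and Kim [1995], and the passage to intervals follows Cardinal et al. [2010].

**Lemma 10.** Suppose that a face $F$ of the cube contains at least $n!/\tau$ linear orders. Then there is an ordered partition $(G_1,\dots,G_m)$ of $V_n$ such that $F$ contains every linear order that lists the parts in this order, and

$$\sum_i|G_i|^2\ge e^{-3}n^2\tau^{-1/n}.$$

**Proof.** The linear orders in $F$ are the linear extensions of a partial order. Its *chain polytope* consists of the vectors $\ell\ge0$ whose sum on every chain is at most $1$. By Stanley [1986], its volume is the number of linear extensions divided by $n!$, hence at least $1/\tau$.

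Let $\ell^*$ maximize $\prod_v\ell_v$ on this polytope. By optimality, the polytope lies in the simplex $\{\ell\ge0\mid\sum_v\ell_v/\ell^*_v\le n\}$. Let $\ell_{(1)}\ge\dots\ge\ell_{(n)}$ be the entries of $\ell^*$, and let $j$ attain $H=\max_j j^2\ell_{(j)}$. Then

$$\frac1\tau\le\frac{n^n}{n!}\prod_v\ell^*_v\le\frac{n^nH^n}{(n!)^3}\le\Big(\frac{e^3H}{n^2}\Big)^n.$$

Let $a_v$ be the largest $\ell^*$-weight of a chain strictly below $v$, and put $I_v=(a_v,a_v+\ell^*_v]\subseteq(0,1]$. If $u$ is below $v$, then $I_u$ lies to the left of $I_v$. Choose a point in every $I_v$, taking a multiple of $\ell_{(j)}$ in each of the $j$ longest intervals. Put nodes with the same point into one part, and order the parts by their points.

Every linear order refining this partition is a linear extension. There are at most $1/\ell_{(j)}$ multiples of $\ell_{(j)}$ in $(0,1]$, so the Cauchy–Schwarz inequality gives $\sum_i|G_i|^2\ge j^2\ell_{(j)}=H$. ∎

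**Theorem 11.** For every $\lambda>0$ there are constants $c,C>0$ such that a random tournament $w$ has the following property with probability tending to $1$. Let $2\le r\le n/2$, let $B=n/r$, and let $K$ be any set with

$$\mathcal S^r(R^n_r)\subseteq K\subseteq\mathcal L^r(Q^n).$$

Then

$$\Big(\frac{cB}{\log B}\Big)^{n/2}\le\tau_\lambda(K,w)\le\big(CB\log^3B\big)^{n/2},\qquad \tau_\lambda(K,w)\le\tau_0(K,w)\le(CB\log B)^n.$$

**Proof.** Assume the conclusions of Lemma 9. Clearly $\tau_\lambda\le\tau_0$. We prove the other three bounds in turn.

(a) *The lower bound.* Take $\varepsilon=1/2$ in Theorem 7 and put $t=2\kappa r$. If $t>n$, then $B$ is bounded and the assertion holds for small $c$. So assume that $t\le n$.

Consider a tree with $\tau=\tau_\lambda(K,w)$ leaves. Some leaf $F$ contains at least $n!/\tau$ linear orders. Take the partition of Lemma 10. Let $\psi(z)$ be the linear order that sorts the nodes first by part, then by $z_v$, and then by index. This map is pairwise, and its image lies in $F$.

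We obtain a local distribution from locally defined Gaussian vectors, a device familiar from Sherali–Adams lower bounds (compare Charikar, Makarychev and Makarychev [2009]). Put

$$\rho=\frac1{2C_0\varphi(t)},\qquad \Sigma=I+\rho\,(M+M^{\mathsf T}).$$

By Lemma 9(i), $\Sigma_T$ is positive semidefinite whenever $|T|\le t$. On such a set $T$, take a centred Gaussian vector with covariance $\Sigma_T$, and let $y_v$ indicate that its $v$-th coordinate is positive. These distributions agree under restriction. By Theorem 7, $X_0\in\mathcal S^r(R^n_r)\subseteq K$. Also $X_0\in F$.

Two standard Gaussians with correlation $\xi$ are both positive with probability $1/4+\arcsin(\xi)/(2\pi)$. Resampling divides covariances by $4$. So, for $u<v$,

$$\mathbb E z_u=\frac12,\qquad \mathbb E z_uz_v=\frac14+\theta w_{uv},\qquad\text{where }\ \theta=\frac{\arcsin\rho}{8\pi}\ge\frac{\rho}{8\pi}.$$

A pair $u<v$ inside a part contributes $w_{uv}(1-2z_u+2z_uz_v)$ to $w(\psi(z))$. Its mean exceeds by $2\theta$ its mean under independent fair bits. Pairs in different parts contribute constants. Under independent fair bits, $\psi(z)$ is a random linear order, so its mean value is at least $-\operatorname{opt}$. Hence

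$$(1+\lambda)\operatorname{opt}\ \ge\ w(X_0)\ \ge\ -\operatorname{opt}+\theta\Big(\sum_i|G_i|^2-n\Big).$$

Since $\operatorname{opt}\le Cn^{3/2}$, it follows that $\sum_i|G_i|^2\le Cn^{3/2}\varphi(t)$. Lemma 10 now gives

$$\tau^{1/n}\ge\frac{c\sqrt n}{\varphi(t)}\ge c\sqrt{\frac B{\log B}}.$$

(b) *The upper bound on $\tau_0$.* Put $k=\max\{2,\lfloor r/C_1\rfloor\}$, so that $r/(2C_1)\le k\le r$. All valid inequalities on at most $k$ nodes hold on $K$. This follows from Theorem 4 or, when $k=2$, from $Q^2=\mathcal P^2$.

Apply Lemma 3 to $V_n$ with $b=\lceil n/k\rceil$. The tree has at most $(Cb\log b)^n\le(CB\log B)^n$ leaves. If $F$ is a leaf and $x\in K\cap F$, then every part satisfies $w_G(x)\le\operatorname{opt}(G)$. As in Theorem 4, this gives $w(x)\le\operatorname{opt}$.

(c) *The upper bound on $\tau_\lambda$.* Keep the same $k$, and apply Lemma 3 with a value of $b$ to be chosen. Let $F$ be a leaf and $x\in K\cap F$. Parts with $|G|<k$ or $|G|>n/b$ satisfy $w_G(x)\le\operatorname{opt}(G)$, as before. For any other part, average the inequalities $w_T(x)\le Ck\varphi(k)$ over the $k$-subsets $T$ of $G$. This gives

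$$w_G(x)\le\frac{|G|(|G|-1)}{k(k-1)}\,Ck\varphi(k)\le C|G|^2\,\frac{\varphi(k)}k.$$

Since $\operatorname{opt}(G)\ge0$ for every part, we obtain

$$w(x)\le\operatorname{opt}+\frac{Cn^2\varphi(k)}{bk}.$$

By Spencer's bound, the last term is at most $\lambda\operatorname{opt}$ for some integer $b\ge2$ with $b=O(\sqrt n\,\varphi(k)/k)=O(\sqrt{B\log B})$. The tree then has at most $(Cb\log b)^n\le(CB\log^3B)^{n/2}$ leaves. ∎

Thus, with $n^{o(1)}$ rounds of split cuts and all the facets of Gurgel and Wakabayashi, branching on single arcs needs $n^{(1/2-o(1))n}$ leaves for almost all tournaments. By Theorem 4, $2^{O(n)}$ lift-and-project cuts certify the same optimum with no branching.

Let $Q^n_{LO}$ be the face of $Q^n$ on which $x_{uv}+x_{vu}=1$ for all pairs. It is the usual relaxation of the linear ordering polytope.

**Corollary 12.** The lift-and-project rank and the split rank of $Q^n_{LO}$ are $\Theta(n)$. Theorem 11 remains true with $Q^n_{LO}$ and $R^n_r\cap Q^n_{LO}$ in place of $Q^n$ and $R^n_r$. For almost all tournaments, the inequality $w(x)\le\operatorname{opt}$ requires $\Theta(n)$ rounds of either kind of cut, starting from $Q^n$ or from $Q^n_{LO}$.

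**Proof.** The upper bounds pass to faces. In part (a) above, $\psi$ takes only linear orders as values, so the points of all states lie in $Q^n_{LO}$. Hence the lower bound also carries over. That bound exceeds $1$ when $r$ is a sufficiently small constant multiple of $n$, so the inequality does not yet hold after $r$ rounds. ∎

**Remark 1.** For exact optimality, Theorem 11 gives $\log\tau_0=\Theta(n\log(n/r))$ once $n/r$ is large, but it does not determine the leading constant. We do not know whether it equals $1/2$, as it does for every fixed positive tolerance.

**Remark 2.** The lower bound of Theorem 11 does not cover branching on general disjunctions or semidefinite relaxations at the tree nodes. Theorem 8 does allow semidefinite constraints, but it uses a specially constructed objective.

## References

[1] E. Balas, S. Ceria and G. Cornuéjols. *A lift-and-project cutting plane algorithm for mixed 0–1 programs.* Math. Programming 58, 295–324, 1993.

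[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang. *Complexity of branch-and-bound and cutting planes in mixed-integer optimization.* Math. Programming 198, 2023.

[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan. *Time bounds for selection.* J. Comput. System Sci. 7, 448–461, 1973.

[4] J. Cardinal, S. Fiorini, G. Joret, R.M. Jungers and J.I. Munro. *An efficient algorithm for partial order production.* SIAM J. Comput. 39, 2010.

[5] M. Charikar, K. Makarychev and Y. Makarychev. *Integrality gaps for Sherali–Adams relaxations.* Proc. STOC, 2009.

[6] V. Chvátal, W. Cook and M. Hartmann. *On cutting-plane proofs in combinatorial optimization.* Linear Algebra Appl. 114/115, 455–499, 1989.

[7] G. Cornuéjols and Y. Li. *On the rank of mixed 0,1 polyhedra.* Math. Programming 91, 391–397, 2002.

[8] S. Dash and Y. Dubey. *On polytopes with linear rank with respect to generalizations of the split closure.* Discrete Optimization, 2024.

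[9] S.S. Dey, Y. Dubey and M. Molinaro. *Lower bounds on the size of general branch-and-bound trees.* Math. Programming 198, 2023.

[10] W. Fernandez de la Vega. *On the maximum cardinality of a consistent set of arcs in a random tournament.* J. Combin. Theory Ser. B 35, 328–332, 1983.

[11] D. Grigoriev. *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.* Theoret. Comput. Sci. 259, 613–622, 2001.

[12] M.A.M.C. Gurgel and Y. Wakabayashi. *The complete pre-order polytope: facets and separation problem.* Manuscript, Universidade de São Paulo, 1996.

[13] J. Kahn and J.H. Kim. *Entropy and sorting.* J. Comput. System Sci. 51, 390–399, 1995.

[14] K. Kaligosi, K. Mehlhorn, J.I. Munro and P. Sanders. *Towards optimal multiple selection.* Proc. ICALP, 2005.

[15] A. Newman and S. Vempala. *Fences are futile: on relaxations for the linear ordering problem.* Proc. IPCO, 2001.

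[16] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[17] G. Schoenebeck. *Linear level Lasserre lower bounds for certain k-CSPs.* Proc. FOCS, 2008.

[18] M. Singh and K. Talwar. *Improving integrality gaps via Chvátal–Gomory rounding.* Proc. APPROX, 2010.

[19] J. Spencer. *Optimal ranking of tournaments.* Networks 1, 135–138, 1971.

[20] R.P. Stanley. *Two poset polytopes.* Discrete Comput. Geom. 1, 9–23, 1986.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
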